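\documentclass[11pt,reqno]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Sharp asymptotics for posterior resampling of spread measures}
\author{Claude}
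\date{Autonomous unpublished manuscript}

\begin{abstract}
The proof of the spread lemma by Mossel, Niles-Weed, Sun and Zadik (2022) hides an $R$-spread set in $p$-biased noise and replaces it by a posterior sample. They show that the part of this sample outside the noise has expected relative size at most $7t^{-1/3}$, where $t=pR$. We study $\Theta(t)$, the worst case over all spread priors of the expected size of this part divided by the expected size of the hidden set. We prove that
\[
\Theta(t)=\frac1t+\frac{1+o(1)}{2t\log t}\qquad(t\to\infty),
\]
that $\Theta(t)=1$ exactly when $t\le1$, and that $1-\Theta(1+\epsilon)\sim\epsilon/\log(1/\epsilon)$ as $\epsilon\downarrow0$. The standard transversal example is not the worst case.

The second term comes from a ``frozen core'' of planted elements that the noise fails to hide. As $t\to\infty$ and $p\to0$, we show that the sharp threshold for the number of recoverable elements of an $R$-spread $k$-set is $k/(2t\log t)$. In particular, an element can remain visible until $t\sim k/(2\log k)$, although the spread lemma applies once $t$ is a large multiple of $\log k$.
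\end{abstract}

\maketitle

\section{Introduction}

The spread lemma of \cite{ALWZ,FKNP} concerns an $R$-spread measure on sets of size at most $k$. It says that a $p$-biased random set is likely to contain a member of the support once $pR\ge C\log k$. Mossel, Niles-Weed, Sun and Zadik \cite{MNSZ} proved it by repeating one Bayesian step: plant a sample in the noise, draw a new sample from the posterior, and keep the part of it that the noise does not cover. In this note we ask how much that step gains in the worst case.

The obvious candidate for the worst case is a uniform transversal of $k$ disjoint blocks of size $R$, the usual example showing that the factor $\log k$ is needed (cf.\ \cite{ALWZ}). There the step keeps slightly less than a fraction $1/(pR)$ of the set. We construct spread measures on which it keeps more, and we prove matching upper bounds as $pR\to\infty$ and as $pR\downarrow1$.

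\subsection{The contraction factor}
Let $X$ be a finite set and let $R>1$. A probability measure $\pi$ on subsets of $X$ is \emph{$R$-spread} if $\bA\sim\pi$ satisfies $\pi(S\subseteq\bA)\le R^{-|S|}$ for all $S\subseteq X$. For $0<p<1$, write $\Q_p$ for the law of a set that contains each element of $X$ independently with probability $p$. Throughout,
\[
t=pR .
\]
In the \emph{planted model}, $\bA\sim\pi$ and $\bV\sim\Q_p$ are independent, one observes $\bY=\bA\cup\bV$, and $\bA'$ is a fresh sample from the conditional law of $\bA$ given $\bY$. For this coupling, the proof of \cite[Theorem~2.1]{MNSZ} gives
\begin{equation}\label{e:source}
\E\bigg[\frac{|\bA'\setminus\bV|}{|\bA|}\one\{\bA\neq\emptyset\}\bigg]\le\frac{7}{t^{1/3}}\,.
\end{equation}

\begin{definition}
For $t>0$, the \emph{contraction factor} $\Theta(t)$ is the least constant such that
\[
\E|\bA'\setminus\bV|\le\Theta(t)\,\E|\bA|
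\]
in the planted model, for all $X$, all $p,R$ with $pR=t$, and all $R$-spread $\pi$.
\end{definition}

When $|\bA|$ is constant, as in all our examples, $\E|\bA'\setminus\bV|/\E|\bA|$ is the left side of \eqref{e:source}.

\begin{theorem}\label{t:main}
The contraction factor has the following properties.
\begin{enumerate}[(a)]
\item As $t\to\infty$,
\[
\Theta(t)=\frac1t+\frac{1+o(1)}{2t\log t}\,.
\]
\item $\Theta(t)=1$ for $t\le1$, and $1/t<\Theta(t)<1$ for every $t>1$.
\item As $\epsilon\downarrow0$,
\[
\Theta(1+\epsilon)=1-\frac{(1+o(1))\,\epsilon}{\log(1/\epsilon)}\,.
\]
\end{enumerate}
\end{theorem}

\subsection{Frozen cores}
The second term in (a) counts elements that can be read off from $\bY$, and so survive resampling. The next theorem says how many such elements a spread prior can have.

\begin{theorem}\label{t:recovery}
Fix $\epsilon>0$. Consider a sequence of parameters $p,R$ and positive integers $j,k$ along which $t=pR\to\infty$.
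\begin{enumerate}[(a)]
\item Suppose $j\ge(1+\epsilon)k/(2t\log t)$. For all $R$-spread priors on sets of size at most $k$, and all estimators $J(\bY)$ with $|J(\bY)|=j$, we have $\PP(J(\bY)\subseteq\bA)\to0$.
\item Suppose $j\le(1-\epsilon)k/(2t\log t)$ and $p\to0$. There are $R$-spread priors on sets of size $k$, and estimators with $|J(\bY)|=j$, such that $\PP(J(\bY)\subseteq\bA)\to1$.
\end{enumerate}
\end{theorem}

For $j=1$ the threshold is $t\sim k/(2\log k)$. Thus density $O((\log k)/R)$ suffices for the noise to contain a member of the support, but it can take density about $k/(2R\log k)$ to hide every element of a planted member.

Section~\ref{s:lower} gives the constructions and Section~\ref{s:upper} the upper bounds. Section~\ref{s:comments} discusses earlier work and the consequence for the spread lemma. All logarithms are natural.

\section{Proof of the lower bounds}\label{s:lower}

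Both constructions place many copies of one measure on disjoint ground sets and choose a copy at random. Planting leaves a small excess of points in the chosen copy. If there are not too many copies, this excess reveals the choice.

\subsection{The planted model}
We recall some facts from \cite[\S2]{MNSZ}. Put
\begin{equation}\label{e:Z}
\cZ(Y)=\sum_{A\subseteq Y}\frac{\pi(A)}{p^{|A|}}\,,\qquad
\nu_Y(A)=\frac{\pi(A)\one\{A\subseteq Y\}}{p^{|A|}\cZ(Y)}\,,\qquad
m_x(Y)=\sum_{A\ni x}\nu_Y(A)\,,
\end{equation}
the last two being defined when $\cZ(Y)>0$. We usually omit the argument $\bY$. By Bayes's rule, $\bY$ has law $\cZ\cdot\Q_p$ and $\nu_{\bY}$ is the posterior. The form of this law gives
\begin{equation}\label{e:planting}
\PP(\cZ\le a)\le a\quad(a>0),\qquad \E\log\cZ=\KL(\cZ\cdot\Q_p\,\|\,\Q_p)\ge0\,.
\end{equation}
This is the planting trick of \cite{ACO}.

Since $\bA'\subseteq\bY$, we have $\bA'\setminus\bV=(\bA\cap\bA')\setminus\bV$. Given $\bA$, the set $\bV\cap\bA$ is independent of $(\bY,\bA')$. Given $\bY$, the sets $\bA$ and $\bA'$ are independent with law $\nu_{\bY}$. Hence
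\begin{equation}\label{e:overlap}
\E|\bA'\setminus\bV|=(1-p)\,\E|\bA\cap\bA'|\,,\qquad \E|\bA\cap\bA'|=\E\sum_xm_x^2\,.
\end{equation}

\subsection{A prior with a frozen core}\label{ss:key}
Let $R\ge2$ and $0\le j<k$ be integers. Take $j$ disjoint blocks of size $R$, and call their $R^j$ transversals \emph{keys}. For each key $\kappa$ take $k-j$ further blocks $D_{\kappa,1},\dots,D_{\kappa,k-j}$ of size $R$, all blocks being disjoint. Let $\bA$ consist of a uniform key $\boldsymbol\kappa$ and a uniform transversal of the blocks $D_{\boldsymbol\kappa,i}$.

This prior is $R$-spread. A set $S$ inside the first $j$ blocks lies in $\bA$ with probability at most $R^{-|S|}$. A set with $s\ge1$ elements outside them determines the key, so it lies in $\bA$ with probability at most $R^{-j-s}$, and this probability is zero unless $|S|\le j+s$.

The contribution of the key $\kappa$ to $\cZ$ is
\[
\cZ_\kappa=\frac{\one\{\kappa\subseteq\bY\}}{t^j}\prod_{i=1}^{k-j}\frac{|\bY\cap D_{\kappa,i}|}{t}\,,
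\]
and its posterior probability is $\cZ_\kappa/\cZ$. For the true key, $|\bY\cap D_{\boldsymbol\kappa,i}|=1+B_i$ with independent $B_i\sim\mathrm{Bin}(R-1,p)$. Put $\xi_i=\log((1+B_i)/t)$.

\begin{lemma}\label{l:key}
We have
\[
\E\xi_i\ge\frac{1-p}{2t}-\frac1{6t^2}\,,\qquad \E\xi_i^2\le\frac1t\,,\qquad \E\frac1{1+B_i}=\frac{1-(1-p)^R}{t}\,.
\]
Moreover, $\cZ_{\boldsymbol\kappa}/\cZ\to1$ in probability along any sequence of parameters for which
\begin{equation}\label{e:decode}
\sum_{i=1}^{k-j}\xi_i-j\log(1+t)\to\infty\quad\text{in probability.}
\end{equation}
\end{lemma}

\begin{proof}
Let $U=B/t$ with $B\sim\mathrm{Bin}(R,p)$. The variable $1+B_i$ has the size-biased law of $B$. So the three expectations equal $\E[U\log U]$, $\E[U\log^2U]$ and $\PP(B>0)/t$. The first two bounds follow from
\[
u\log u\ge(u-1)+\frac{(u-1)^2}2-\frac{(u-1)^3}6\,,\qquad u\log^2u\le(u-1)^2\qquad(u\ge0),
\]
because $\E U=1$, $\E(U-1)^2=(1-p)/t$ and $\E(U-1)^3\le t^{-2}$.

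Condition on $\bA$. The expected number of keys in $\bY$ is at most $(1+t)^j$. For $\kappa\ne\boldsymbol\kappa$, the product in $\cZ_\kappa$ has mean one and is independent of the event $\kappa\subseteq\bY$. Hence $\E[\cZ-\cZ_{\boldsymbol\kappa}]\le(1+1/t)^j$. The quantity in \eqref{e:decode} is the logarithm of $\cZ_{\boldsymbol\kappa}/(1+1/t)^j$, so Markov's inequality gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:recovery}(b)]
Rounding $R$ up changes $t$ by less than one, so we may take $R$ to be an integer. The hypothesis gives $j=o(k)$ and $k/t\ge2\log t\to\infty$. By Lemma~\ref{l:key}, the quantity in \eqref{e:decode} has mean at least $(\epsilon-o(1))k/(2t)$ and variance at most $k/t$. Chebyshev's inequality gives \eqref{e:decode}. Take $J(\bY)$ to be a key of largest posterior probability.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:main}(a)]
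Fix $t\ge1$, put $d=1/(2t)-1/(6t^2)$, and fix
\[
0<\phi<\frac{d}{d+\log(1+t)}\,.
\]
If $R$ is a large integer and $p=t/R$, then $(1-\phi)\E\xi_1>\phi\log(1+t)$. Let $k\to\infty$ with $j=\lfloor\phi k\rfloor$. The law of large numbers gives \eqref{e:decode}. Given $\bY$ and its key $\kappa$, a posterior sample picks a uniform element of each set $\bY\cap D_{\kappa,i}$. Therefore
\[
\E|\bA\cap\bA'|\ge\E\bigg[\frac{\cZ_{\boldsymbol\kappa}}{\cZ}\bigg(j+\sum_{i=1}^{k-j}\frac1{1+B_i}\bigg)\bigg]
\ge k\bigg(\phi+(1-\phi)\frac{1-e^{-t}}t\bigg)-o(k)\,.
\]
Letting $R\to\infty$ in \eqref{e:overlap} yields $\Theta(t)\ge\phi+(1-\phi)(1-e^{-t})/t$. As $t\to\infty$ we may take $\phi=(1-o(1))/(2t\log t)$, which gives the claim.
\end{proof}

\subsection{A prior with a hidden location}
For $t$ close to one we use a different prior. It concentrates $\bA$ in a small region, and uses just enough regions to be spread.

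\begin{lemma}\label{l:location}
If $t>0$ and $z>1$ satisfy
\begin{equation}\label{e:z}
(t+z)\log(1+z/t)-z\log z>1\,,
\end{equation}
then $\Theta(t)\ge z/(t+z)$.
\end{lemma}

\begin{proof}
Fix $R>\max\{t,z\}$, and put $p=t/R$ and $a=1/z-1/R$. Take $\ell$ disjoint regions of size $n$, where
\[
n=\lceil Rk/z\rceil\,,\qquad \ell=\big\lceil k!\,e^{ak}/(ak)^k\big\rceil\,.
\]
Let $\bA$ be a uniform $k$-subset of a uniformly chosen region. Write $(n)_s$ for the falling factorial. If $S$ lies in one region and $1\le s=|S|\le k$, then $(n)_s\ge(n-k)^s\ge(Rak)^s$, so
\[
R^s\pi(S\subseteq\bA)=\frac{R^s(k)_s}{\ell\,(n)_s}\le\frac{k!}{\ell\,(ak)^k}\cdot\frac{(ak)^{k-s}}{(k-s)!}\le1\,.
\]
Thus the prior is $R$-spread.

The regions not containing $\bA$ together contribute at most one to $\cZ$ in expectation. The true region contains $k+B$ points of $\bY$, where $B\sim\mathrm{Bin}(n-k,p)$, and it contributes
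\[
\frac{(k+B)_k}{\ell\,(n)_k\,p^k}\ge\frac{(k+B)_k}{\ell\,(np)^k}\,.
\]
As $k\to\infty$ we have $B/k\to y:=ta$ in probability. By Stirling's formula, $1/k$ times the logarithm of the right side tends in probability to
\[
(1+y)\log(1+y)-y\log y-\log(t/z)-a+\log a\,.
\]
As $R\to\infty$, this expression tends to $z^{-1}[(t+z)\log(1+z/t)-z\log z-1]>0$. So for large fixed $R$, the posterior probability of the true region tends to one. Within that region the posterior is uniform on the $k$-subsets of $k+B$ points. Hence $\E|\bA\cap\bA'|/k\to1/(1+y)$. Now let $R\to\infty$ and use \eqref{e:overlap}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{t:main}(b,c)]
The left side of \eqref{e:z} is at least $t\log(z/t)-z\log t$. If $t\le1$, this tends to infinity with $z$, so $\Theta(t)\ge1$.

If $t=1+\epsilon$ and $z=c\,\epsilon^{-1}\log(1/\epsilon)$ with $c\in(0,1)$ fixed, the same expression tends to infinity as $\epsilon\downarrow0$. Then $1-\Theta(t)\le t/z$, and letting $c\uparrow1$ gives the lower bound in (c).

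Finally, let $t>1$ and $z=t/(t-1)$. Then $1+z/t=z$ and $z/(t+z)=1/t$. The left side of \eqref{e:z} equals $-t\log(1-1/t)>1$. A slightly larger $z$ also satisfies \eqref{e:z}, so $\Theta(t)>1/t$.
\end{proof}

\section{Proof of the upper bounds}\label{s:upper}

Write $L=\log t$. Unless another limit is specified, asymptotic notation in this section refers to $t\to\infty$, uniformly in $X,k,p,R$ and the measure. Most of the work goes into the following statement, which separates the two terms of Theorem~\ref{t:main}(a).

\begin{theorem}\label{t:split}
Let $\pi$ be $R$-spread and supported on sets of size at most $k$. In the planted model, let $\bF=\{x:m_x\ge1/L\}$. Then, as $t\to\infty$,
\[
\E\sum_{x\notin\bF}m_x^2\le\frac kt+O\Big(\frac{k}{tL^2}\Big)\,,\qquad
\E|\bA\cap\bF|\le(1+o(1))\frac{k}{2tL}\,.
\]
\end{theorem}

Integer moments of $\cZ$ will give the first bound, and the second up to a constant factor. These estimates in turn control the moments of order close to one, which supply the constant $1/2$.

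We write $H$ for Shannon entropy, $I$ for mutual information, and $h$ for the binary entropy function. If a random set $\bS$ is contained in a set $F(\bY)$, then
\begin{equation}\label{e:entropy}
H(\bS\,|\,\bY)\le\E|\bS|\,\log\frac{e\,\E|F(\bY)|}{\E|\bS|}\,.
\end{equation}
Indeed, subadditivity of entropy and concavity of $h$ bound the left side by $\E|F|\cdot h(\E|\bS|/\E|F|)$, and $h(a)\le a\log(e/a)$.

\subsection{Higher moments, and reduction to an entropy bound}
Fix $k,p,R$. A \emph{weight} is a nonzero function $\mu\ge0$ on the subsets of size at most $k$ of a finite set, such that $\sum_{A\supseteq S}\mu(A)\le R^{-|S|}$ for all $S$. Its total mass $|\mu|$ is at most one. Define $\cZ=\cZ_\mu$, $\nu_Y$ and $m_x$ by \eqref{e:Z} with $\mu$ in place of $\pi$. For real $r>1$, let
\[
M_r=\sup_\mu\,\log\frac{\E_{\Q_p}[\cZ_\mu^r]}{|\mu|}\,,
\]
where the supremum is over all weights.

\begin{lemma}\label{l:integer}
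For every integer $n\ge2$ we have $M_n\le\binom n2k/t$.
\end{lemma}

\begin{proof}
With $U_i=A_1\cup\dots\cup A_{i-1}$,
\[
\E_{\Q_p}[\cZ^n]=\sum_{A_1,\dots,A_n}\prod_{i=1}^n\frac{\mu(A_i)}{p^{|A_i\cap U_i|}}\,.
\]
For any set $U$, grouping the sets $A$ by $S=A\cap U$ gives
\[
\sum_A\frac{\mu(A)}{p^{|A\cap U|}}\le\sum_{S\subseteq U}t^{-|S|}\le e^{|U|/t}\,.
\]
Sum over $A_n,\dots,A_2$ in this order, using $|U_i|\le(i-1)k$. The remaining sum over $A_1$ is $|\mu|$.
\end{proof}

We next apply the definition of $M_r$ to the sets containing a given $S$, for all $S$ at once. Fix a weight $\mu$, numbers $r>1$ and $\beta>0$, and a function $w(S,A)\in[0,1]$ that vanishes unless $S\subseteq A$. Put
\begin{equation}\label{e:Sigma}
\begin{gathered}
g_Y(S)=\sum_A\nu_Y(A)w(S,A)\,,\qquad
\Sigma(Y)=\sum_S\big(\beta t^{r-1}\big)^{|S|}g_Y(S)^r\,,\\
W=\max_{|A|\le k}\sum_S\beta^{|S|}w(S,A)\,,
\end{gathered}
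\end{equation}
with $g_Y=0$ when $\cZ(Y)=0$.

\begin{lemma}\label{l:Sigma}
We have $\E_{\Q_p}[\cZ^r\Sigma]\le|\mu|\,We^{M_r}$.
\end{lemma}

\begin{proof}
For $B\subseteq X\setminus S$, let $\mu_S(B)=R^{|S|}\mu(S\cup B)\,w(S,S\cup B)$. This is either zero or a weight on $X\setminus S$, and
\[
\cZ(Y)g_Y(S)=\one\{S\subseteq Y\}\,t^{-|S|}\cZ_{\mu_S}(Y\setminus S)\,.
\]
Hence
\[
\E_{\Q_p}\big[\cZ^rg_{\bY}(S)^r\big]\le\frac{p^{|S|}}{t^{r|S|}}\,|\mu_S|\,e^{M_r}
=\frac{e^{M_r}}{t^{(r-1)|S|}}\sum_A\mu(A)w(S,A)\,.
\]
Multiply by $(\beta t^{r-1})^{|S|}$ and sum over $S$.
\end{proof}

We will need the planting trick for certain tilts of the planted law. For $1\le b\le2$, let $P_b$ be the probability measure proportional to $\cZ^b\cdot\Q_p$. Call $P_b$ \emph{admissible} if either $b=1$ and $|\mu|=1$, or $b>1$ and $\E_{\Q_p}[\cZ^b]\ge|\mu|$. The first case is the planted law. In both cases,
\begin{equation}\label{e:admissible}
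\E_{\Q_p}[\cZ^b]\ge|\mu|\,,\qquad\E_{P_b}\log\cZ\ge0\,.
\end{equation}
For $b=1$ this follows from \eqref{e:planting}. For $b>1$ it follows from the identity
\[
(b-1)\,\E_{P_b}\log\cZ=\KL(P_b\,\|\,P_1)+\log\frac{\E_{\Q_p}[\cZ^b]}{|\mu|}\,.
\]

\begin{lemma}\label{l:entropy}
Let $P_b$ be admissible, with $b\le r$. Let $\bY\sim P_b$, and let $\bA$ have conditional law $\nu_{\bY}$. If $\bS$ is any random set with $w(\bS,\bA)>0$ almost surely, then
\[
(r-1)\Big(\E|\bS|\log t-H(\bS\,|\,\bY)\Big)
\le M_r+\log W+\E|\bS|\log\frac1\beta-rH(\bS\,|\,\bA,\bY)-r\,\E\log w(\bS,\bA)\,.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{l:Sigma} and the first part of \eqref{e:admissible} give $\E[\cZ^{r-b}\Sigma]\le We^{M_r}$. By Jensen's inequality and the second part,
\[
\E\log\Sigma\le M_r+\log W\,.
\]
The Gibbs variational principle, applied to the sum defining $\Sigma$ and the law of $\bS$ given $\bY$, gives
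\[
\E\log\Sigma\ge\E|\bS|\log(\beta t^{r-1})+r\,\E\log g_{\bY}(\bS)+H(\bS\,|\,\bY)\,.
\]
Applied to the sum defining $g_{\bY}(\bS)$ and the law of $\bA$ given $(\bS,\bY)$, it gives
\[
\E\log g_{\bY}(\bS)\ge\E\log w(\bS,\bA)-I(\bA;\bS\,|\,\bY)\,.
\]
Combine the three displays, using $I(\bA;\bS\,|\,\bY)=H(\bS\,|\,\bY)-H(\bS\,|\,\bA,\bY)$.
\end{proof}

\subsection{Bounds on the posterior marginals}

\begin{lemma}\label{l:marginals}
Under any admissible law,
\begin{align}
\E\sum_xm_x\one\{m_x\ge t^{-1/4}\}&=O\Big(\frac k{tL}\Big)\,,\label{e:heavy}\\
\E\sum_xm_x^2\one\{m_x<t^{-1/4}\}&\le\frac kt+O\Big(\frac k{tL^2}\Big)\,.\label{e:light}
\end{align}
\end{lemma}

\begin{proof}
For $z>0$, let $F=\{x:m_x\ge z/t\}$, and put
\[
N=N(z)=\frac1k\,\E\sum_{x\in F}m_x=\frac1k\,\E|\bA\cap F|\,.
\]
We claim that if $N>0$, then for every integer $n\ge2$ and every $\gamma\in(0,1]$,
\begin{equation}\label{e:levels}
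\gamma N\Big((n-1)\log z+\log N-n\gamma\Big)\le\frac1t\binom n2\,.
\end{equation}
Form $\bS$ by keeping each element of $\bA\cap F$ independently with probability $\gamma$, and put $s=\E|\bS|=\gamma kN$. Since $\E|F|\le kNt/z$, the bound \eqref{e:entropy} gives
\[
s\log t-H(\bS\,|\,\bY)\ge s\big(\log z-\log(e/\gamma)\big)\,.
\]
Also $H(\bS\,|\,\bA,\bY)=kNh(\gamma)\ge s(\log(e/\gamma)-\gamma)$. Apply Lemma~\ref{l:entropy} with $r=n$, $\beta=\gamma N$ and $w(S,A)=\one\{S\subseteq A\}$. Here $\log W\le\beta k=s$, so
\[
\log W+s\log(1/\beta)\le s\log(e/\gamma)-s\log N\,.
\]
The terms in $\log(e/\gamma)$ cancel, leaving $s((n-1)\log z+\log N-n\gamma)\le M_n$. Lemma~\ref{l:integer} now gives \eqref{e:levels}.

Take $z=t^{3/4}$, $n=3$ and $\gamma=1$. Either $N<t^{-5/4}$, or the bracket in \eqref{e:levels} is at least $L/4-3$. In both cases $N=O(1/(tL))$, which is \eqref{e:heavy}.

Next put $\delta=L^{-2}$, and take $z=e^\delta$, $n=\lceil8L/\delta\rceil$ and $\gamma=\delta/4$. Either $N<1/t$, or the bracket is at least $(n-1)\delta-L-n\delta/4\ge n\delta/2$. In both cases $N(e^\delta)\le4n/(t\delta^2)=O(L^7/t)$. Since $\sum_xm_x\le k$, the left side of \eqref{e:light} is at most
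\[
\frac{e^\delta k}t+t^{-1/4}kN(e^\delta)=\frac kt+O\Big(\frac k{tL^2}\Big)\,.\qedhere
\]
\end{proof}

\subsection{Fractional moment calculation}
For $1<r\le2$, interpolation from the second moment gives $M_r\le(r-1)k/t$. As $r\downarrow1$ this is too large by a factor of two. We remove that factor by differentiating in the density.

\begin{proposition}\label{p:fractional}
As $t\to\infty$, uniformly in $1<r\le2$,
\[
M_r\le\frac{r(r-1)}2\cdot\frac kt\,\big(1+O(1/L)\big)\,.
\]
\end{proposition}

\begin{proof}
Fix a weight $\mu$. For $u\in[p,1]$, let $\Phi(u)=\E_{\Q_u}[\cZ^r]/|\mu|$, where $\cZ$, $m_x$ and $P_r$ are now defined at density $u$. Then $\Phi$ is smooth and positive, and $\Phi(1)=|\mu|^{r-1}\le1$.

To compute $\Phi'$, vary the density of one element $x$ at a time, conditioning on the other coordinates. Then $\cZ=c$ if $x\notin\bY$ and $\cZ=c+d/u$ if $x\in\bY$, for some $c,d\ge0$ that do not depend on the density of $x$. If $c+d>0$, then
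\[
\frac{\partial}{\partial u}\Big[(1-u)c^r+u(c+d/u)^r\Big]=-(c+d/u)^r\,\psi\Big(\frac{d/u}{c+d/u}\Big)\,,
\qquad\psi(y):=(1-y)^r-1+ry\,.
\]
The argument of $\psi$ is the value of $m_x$ when $x\in\bY$. When $x\notin\bY$ we have $\psi(m_x)=\psi(0)=0$. Summing over $x$ gives
\[
-u\,(\log\Phi)'(u)=\E_{P_r}\sum_x\psi(m_x)\,.
\]

For $1<r\le2$, the power series of $\psi$ begins with $\binom r2y^2$. Its coefficients are nonnegative, and they sum to $\psi(1)=r-1\le2\binom r2$. Hence $\psi(y)\le\binom r2(y^2+y^3)$ on $[0,1]$.

At any $u<1$ with $\Phi(u)\ge1$, the law $P_r$ is admissible. Lemma~\ref{l:marginals}, with $uR\ge t$ in place of $t$, then gives
\[
-(\log\Phi)'(u)\le\binom r2\frac{k}{u^2R}\big(1+O(1/L)\big)\,.
\]
If $\Phi(p)\le1$ there is nothing to prove. Otherwise integrate from $p$ to the first point at which $\Phi=1$, and use $\int_p^1u^{-2}\,du\le1/p$.
\end{proof}

\subsection{The size of the frozen core}
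We return to the planted model and the notation of Theorem~\ref{t:split}. We wish to apply Lemma~\ref{l:entropy} to $\bA\cap\bF$ with $r$ close to one. For this to be useful, that set must be cheap to describe given $\bA$. The next lemma shows that most of it lies in a small set that does not depend on the noise.

\begin{lemma}\label{l:core}
We have $\E|\bA\cap\bF|=O(k/(tL))$ and $\E|\bF|=O(k/t)$. Moreover, there is a map $A\mapsto K(A)\subseteq A$ such that
\[
\E|K(\bA)|=O\Big(\frac kt\Big)\,,\qquad\E\big|(\bA\cap\bF)\setminus K(\bA)\big|=O\Big(\frac k{tL^2}\Big)\,.
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{e:heavy}, and the second from $|\bF|\le L\sum_{x\in\bF}m_x$.

Write $\bV=\bV_1\cup\bV_2$, where $\bV_1,\bV_2$ are independent with density $1-\sqrt{1-p}\in[p/2,p]$. Put
\[
\bY_i=\bA\cup\bV_i\,,\qquad\bF_i=\{x:\PP(x\in\bA\,|\,\bY_i)\ge L^{-2}\}\,.
\]
Applying \eqref{e:heavy} at the smaller density gives $\E|\bA\cap\bF_i|=O(k/(tL))$. The set $\bY$ is obtained from $\bY_i$ by adding independent noise, so $\PP(x\in\bA\,|\,\bY_i,\bY)=\PP(x\in\bA\,|\,\bY_i)$. Therefore
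\begin{equation}\label{e:transfer}
\E\big|(\bA\cap\bF)\setminus\bF_i\big|\le L^{-2}\,\E|\bF|=O\Big(\frac k{tL^2}\Big)\qquad(i=1,2).
\end{equation}

Let $q_x(A)=\PP(x\in\bF_1\,|\,\bA=A)$, and define $K(A)=\{x\in A:q_x(A)\ge1/L\}$. Outside the support of $\pi$, put $K(A)=\emptyset$. Then $\E|K(\bA)|\le L\,\E|\bA\cap\bF_1|=O(k/t)$. Given $\bA$, the sets $\bF_1$ and $\bF_2$ are independent and have the same law, so
\[
\E\big|(\bA\cap\bF_1\cap\bF_2)\setminus K(\bA)\big|=\E\sum_{x\in\bA\setminus K(\bA)}q_x(\bA)^2\le\frac{\E|\bA\cap\bF_1|}{L}=O\Big(\frac k{tL^2}\Big)\,.
\]
Together with \eqref{e:transfer}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:split}]
By \eqref{e:heavy}, the elements with $t^{-1/4}\le m_x<1/L$ contribute $O(k/(tL^2))$ to $\E\sum_xm_x^2$. With \eqref{e:light}, this gives the first bound.

For the second, take
\begin{equation}\label{e:choice}
\eta=L^{-1/2},\qquad r=1+\eta,\qquad\beta=1/L,\qquad w(S,A)=\frac{\one\{S\subseteq K(A)\}}{(1+\beta)^{|K(A)|}}\,,
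\end{equation}
so that $W=1$. Let $\bS=K(\bA)\cap\bF$ and $s=\E|\bS|$. By Lemma~\ref{l:core},
\[
s=O\Big(\frac k{tL}\Big)\,,\qquad-\E\log w(\bS,\bA)\le\beta\,\E|K(\bA)|=O\Big(\frac k{tL}\Big)\,.
\]
By \eqref{e:entropy} and the inequality $\log(ey)\le y$,
\[
H(\bS\,|\,\bY)\le s\log L+\frac{\E|\bF|}L=O\Big(\frac{k\log L}{tL}\Big)\,.
\]
Apply Lemma~\ref{l:entropy} with $b=1$, divide by $\eta$, and use Proposition~\ref{p:fractional}. This gives
\[
sL\le\frac{M_r}\eta+O\Big(\frac{k\log L}{\eta tL}\Big)\le\frac k{2t}\bigg(1+O\Big(\frac{\log L}{\sqrt L}\Big)\bigg)\,.
\]
Finally, $\E|\bA\cap\bF|\le s+O(k/(tL^2))$ by Lemma~\ref{l:core}.
\end{proof}

\subsection{Proof of the main theorems}\label{ss:main}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:main}(a)]
We have $\E\sum_{x\in\bF}m_x^2\le\E|\bA\cap\bF|$. So Theorem~\ref{t:split} and \eqref{e:overlap} give $\E|\bA\cap\bA'|\le\theta k$ for every $R$-spread prior on sets of size at most $k$. Here $\theta=1/t+(1+o(1))/(2tL)$ depends only on $t$.

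It remains to replace $k$ by $\E|\bA|$. Fix $p,R$ and an $R$-spread $\pi$. Let $\bA_n$ be the union of $n$ independent samples on disjoint copies of $X$. Put $k=\lceil n\E|\bA|+n^{2/3}\rceil$, and let $\widetilde\bA_n$ equal $\bA_n$ if $|\bA_n|\le k$ and $\emptyset$ otherwise. Both sets are $R$-spread, and they agree with probability tending to one as $n\to\infty$.

For any prior, the overlap can be written as
\[
\E\sum_xm_x^2=\max_f\,\E\sum_x\Big(2f_x(\bY)\one\{x\in\bA\}-f_x(\bY)^2\Big)\,,
\]
where the functions $f_x$ take values in $[0,1]$. Each summand lies in $[-1,1]$, so the overlaps for $\bA_n$ and $\widetilde\bA_n$ differ by $o(n)$ as $n\to\infty$. The former equals $n\E|\bA\cap\bA'|$ and the latter is at most $\theta k$. Hence $\E|\bA\cap\bA'|\le\theta\,\E|\bA|$, and $\Theta(t)\le\theta$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{t:main}(b,c)]
By \eqref{e:overlap}, $\Theta(t)\le1$ for all $t$. For $t>1$ we optimize the second moment calculation of \cite{MNSZ}. For $S\subseteq A$,
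\[
\E\big[\cZ\,\one\{\bA\cap\bA'=S\}\,\big|\,\bA=A\big]=\sum_{A':\,A'\cap A=S}\frac{\pi(A')}{p^{|S|}}\le t^{-|S|}\,.
\]
Thus $\E[\cZ\,(\beta t)^{|\bA\cap\bA'|}(1+\beta)^{-|\bA|}]\le1$ for every $\beta>0$. Put $\alpha=\E|\bA\cap\bA'|/\E|\bA|$. Jensen's inequality and \eqref{e:planting} give $\alpha\log t\le\log(1+\beta)-\alpha\log\beta$. Taking the infimum over $\beta$,
\begin{equation}\label{e:second}
\alpha\log t\le h(\alpha)\,.
\end{equation}
For fixed $t>1$, this keeps $\alpha$ bounded away from one, which proves (b). With $t=1+\epsilon$ and $\delta=1-\alpha$, it gives $(1-\delta)\log(1+\epsilon)\le\delta\log(e/\delta)$. Hence $\delta\ge(1-o(1))\epsilon/\log(1/\epsilon)$ as $\epsilon\downarrow0$, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:recovery}(a)]
Use the parameters \eqref{e:choice}, and write $J=J(\bY)$ and $K=K(\bA)$. If $J\not\subseteq\bF$, then $J\subseteq\bA$ has posterior probability at most $1/L$. The hypothesis gives $k/t\le2jL$. So Lemma~\ref{l:core} and Markov's inequality show that, with probability $1-o(1)$,
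\[
|(\bA\cap\bF)\setminus K|\le\eta j\,,\qquad|K|\le jL^{5/4}\,.
\]
It is therefore enough to prove that $\PP(\mathcal E)\to0$, where
\[
\mathcal E=\big\{|J\cap K|\ge(1-\eta)j\,,\ |K|\le jL^{5/4}\big\}\,.
\]

Lemma~\ref{l:Sigma} gives $\E[\cZ^\eta\Sigma]\le e^{M_r}$ in the planted model. By Markov's inequality and \eqref{e:planting}, we have $\Sigma(\bY)\le L^2e^{M_r}$ with probability at least $1-2/L$. Fix such a value $Y$ of $\bY$. Proposition~\ref{p:fractional} and the hypothesis give $M_r\le(1+o(1))j\sqrt L/(1+\epsilon)$. For $S\subseteq J$ with $|S|\ge(1-\eta)j$, the definition \eqref{e:Sigma} now yields
\[
r\log g_Y(S)\le(j+2)\log L+M_r-(1-\eta)j\sqrt L\le-\Big(\frac{\epsilon}{1+\epsilon}-o(1)\Big)j\sqrt L\,.
\]
So $g_Y(S)\le e^{-cj\sqrt L}$ for large $t$, with $c=c(\epsilon)>0$. On $\mathcal E$, the set $S=J\cap K$ is one of these subsets, and $w(S,\bA)\ge e^{-\beta|K|}\ge e^{-jL^{1/4}}$. Summing over the at most $2^j$ choices of $S$,
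\[
\PP(\mathcal E\,|\,\bY=Y)\le2^je^{jL^{1/4}}e^{-cj\sqrt L}=o(1)\,.\qedhere
\]
\end{proof}

\section{Comments}\label{s:comments}

\subsection{Comparison with earlier work}
The planted model, the posterior coupling and the use of the planting trick are taken from \cite{MNSZ}. The bound \eqref{e:second}, which implies $\Theta(t)\le e/t$, is their calculation with the parameters optimized. The same binomial count appears for minimal fragments in \cite{PP,TV}. So the order $1/t$, and the upper bounds in Theorem~\ref{t:main}(b,c), are implicit in that work. Lemma~\ref{l:location} shows that the second moment bound is asymptotically sharp as $t\downarrow1$. For large $t$ it loses a factor $e$, and Theorem~\ref{t:main}(a) removes this loss and finds the next term.

By \eqref{e:overlap}, the minimum mean squared error in estimating the indicator vector of $\bA$ is $\E|\bA|-\E|\bA\cap\bA'|$. In \cite[\S3.5]{MNSSZ} it is shown, under a relaxed spread condition, that no constant fraction of the signal can be recovered well above the spread threshold. The paper \cite{LPRZ} finds the limiting error for planted subgraphs under a density assumption, and uses spread-type priors for minimax lower bounds. Those results concern constant fractions of the signal. The core in Theorem~\ref{t:recovery} is a vanishing fraction of it, and may be a single element.

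Two of our ingredients adapt familiar ideas. The competition between the true copy and the other copies in Section~\ref{s:lower} is a planted form of Derrida's random energy model \cite{Derrida}. The derivative in Proposition~\ref{p:fractional} is a fractional-moment analogue of the I-MMSE relation \cite{GSV}, a version of which is also used in \cite{MNSSZ}.

\subsection{Consequence for the spread lemma}
The iteration in \cite{MNSZ}, run for $m$ rounds at density $t/R$ each, leaves a set of expected size at most $\Theta(t)^mk$. For fixed $t>1$ and $k\to\infty$, this proves the spread lemma at total density
\[
(1+o(1))\,\frac{t}{\log(1/\Theta(t))}\cdot\frac{\log k}R\,.
\]
By Theorem~\ref{t:main}(b), rounds with $t\le1$ have no guaranteed contraction, and for $t>1$ the constant above exceeds $t/\log t\ge e$. So a worst-case estimate for one round cannot bring the constant down to $e$. For comparison, Lemma~\ref{l:location} with $z=2.1$ and \eqref{e:second} give $0.34<\Theta(4)\le1/2$. The upper bound corresponds to the constant $4/\log2$, close to the value of about $3.998/\log2$ in \cite{TV}.

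This limits only the round-by-round analysis of posterior resampling. It is not a lower bound for the spread lemma itself, or for couplings built in other ways, such as that of \cite{Li}. We have also not determined $\Theta(t)$ at any fixed $t>1$.

\subsection{The example of transversals}
Taking $j=0$ in \S\ref{ss:key} gives the transversal prior. By Lemma~\ref{l:key} its overlap is less than $k/t$, so for $t>1$ it is not extremal for resampling.

It is, however, asymptotically extremal for the divergence between the planted and null laws. Jensen's inequality gives $\E\log\cZ\le M_r/(r-1)$. Letting $r\downarrow1$ in Proposition~\ref{p:fractional}, we find that as $t\to\infty$,
\[
\KL(\cZ\cdot\Q_p\,\|\,\Q_p)\le(1+o(1))\frac k{2t}
\]
for every $R$-spread prior on sets of size at most $k$. By Lemma~\ref{l:key}, transversals attain this when $p\to0$. This explains the size of the frozen core. The bulk of the planted set supplies $k/(2t)$ nats of evidence, and singling out one core element from about $t$ candidates costs $\log t$ nats.

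\end{document}
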